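# A Nearly Minimax Nonstationary Thresholding Algorithm for Image Deblurring with Any Finitely Supported Blur

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to powers of $\log N$, how accurately an image with $N$ pixels can be deblurred when it is sparse or has bounded total variation. The point spread function is fixed and finitely supported, and its symbol may vanish on curves with arbitrary multiplicities and singularities. We assume a zero background, observation of the whole blurred image, and white Gaussian noise of known variance $\sigma^2$. The minimax risk is expressed by an explicit integral of the symbol. It is attained, in logarithmically many iterations and without knowledge of the sparsity, by a modification of the iterated Tikhonov thresholding algorithm (ITTA) of Huang, Donatelli and Chan. In this modification the threshold decreases geometrically and each wave packet receives its own Tikhonov parameter. We deduce that every such blur has a rational exponent $\gamma\ge1$ for which images with $s\le\sqrt N$ nonzero pixels have risk $\sigma^2s^\gamma$, up to logarithms. For the five-point disk blur $\gamma=3/2$, whereas the limit of ITTA in the pixel basis has risk at least of order $\sigma^2s^{5/3}$ for every fixed choice of its parameters.

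## 1 Introduction

Let $u$ be a real image on $\Omega=\{0,\dots,m-1\}^2$, $m\ge2$, extended by zero, and let $N=m^2$. Our task is to recover $u$ from

$$g=Au+e,\qquad Au=a*u. \tag{1}$$

The point spread function (PSF) $a:\mathbb Z^2\to\mathbb R$ has finite support and sum one. The data are observed on $\Omega+\operatorname{supp}a$, and the entries of $e$ are independent $N(0,\sigma^2)$ variables. The matrix $A$ is injective, but it is ill-conditioned when the symbol $\hat a(\omega)=\sum_xa(x)e^{-i\langle\omega,x\rangle}$ has zeros. This happens for disk, motion and average blurs.

Suppose that $u=D^Tf$, where $D$ is a wavelet or tight frame transform and $f$ is nearly sparse, and put $K=AD^T$. Huang, Donatelli and Chan [11] preconditioned the iterative soft thresholding algorithm (ISTA) of [6] and obtained ITTA:

$$f^n=\mathbf S_\mu\big(f^{n-1}+K^*(KK^*+\alpha I)^{-1}(g-Kf^{n-1})\big). \tag{2}$$

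Here $\mathbf S_\mu$ applies $S_\mu(x)=x(1-\mu/|x|)_+$ to each entry. They observed that the accuracy of (2), and of the modified linearized Bregman algorithm [3], depends strongly on $\alpha$. They also found that a geometric sequence $\alpha_n$, as in [10], performs almost as well as the best $\alpha$. Convergence and regularization properties of nonstationary Bregman iterations of this type were later proved in [14]. These works do not say how far the restorations are from the best possible ones, or whether a method without tuned parameters can reach the optimum.

Optimal rates are known under structural conditions on the blur. The wavelet-vaguelette approach [7, 8] and the analysis of one Tikhonov step followed by wavelet shrinkage [18] concern symbols that decay like a power. Zeros of one-dimensional symbols are studied in [1, 15]. The closest work is that of Kalifa and Mallat [16], whose mirror wavelets give nearly minimax estimators under a total variation bound for symbols vanishing at the highest frequency. We know of no result covering general two-dimensional zero sets, which may be curved, cross each other, or have cusps.

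We treat every PSF in (1). For a real $2\times2$ matrix $B$ and $s\ge1$, define

$$H_B(\omega)=\max_{|\zeta|\le1}|\hat a(\omega+B\zeta)|,\qquad I(B)=\int_{\mathbb T^2}\frac{d\omega}{H_B(\omega)^2},\qquad \Phi(s)=s\max_B I(B). \tag{3}$$

The maximum is over the *$s$-admissible* matrices: those with singular values in $[1/m,1]$ and $|\det B|\ge1/s$. For a class of transforms $D$ that includes the Haar basis and the framelets used in [11], we construct an iteration whose output satisfies, with high probability,

$$\|\hat u-u\|^2\le C(\log N)^C\min_s\big\{\sigma^2\Phi(s)+d_s(Du)^2\big\}. \tag{4}$$

Here $d_s(f)$ is the $\ell_2$ distance from $f$ to the vectors with at most $s$ nonzero entries. The constant $C$ depends on the PSF, but not on $u$, $\sigma$ or $N$. Conversely, on images with $s$ nonzero pixels, every method has worst-case squared error at least of order $\sigma^2\Phi(s)$, even if it is told the support.

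Our iteration differs from (2) in two ways. The geometric decrease is applied to $\mu$. In addition, the single parameter $\alpha$ is replaced by one parameter for each wave packet of a filter bank that follows the zeros of $\hat a$. The main step of the analysis shows that an error whose wave packet coefficients are all at the noise level is either small or spread over many pixels. In the second case the next thresholding removes most of it.

Several of the tools are classical. Decreasing thresholds are analyzed under a coherence condition in [13]. Decompositions along Puiseux roots are used in [20], and our $\ell_4$ estimate rests on the biorthogonality argument of Fefferman and Córdoba [5, 9]. Anisotropic wave packets are used for Radon inversion in [4], and Fourier restriction estimates are applied to exact sparse recovery in [12].

Section 2 proves the lower bound. Section 3 analyzes decreasing thresholds for a general approximate inverse of $A$. Section 4 constructs the inverse and proves (4). Section 5 derives the minimax rates, computes examples and makes the comparison with ITTA. Section 6 contains the conclusions.

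## 2 A Lower Bound for All Methods

We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on $a$ and, from Section 3 on, on the ratio $q$ and the constants in Assumption 1. Two-sided bounds are written $X\asymp Y$, and $X\approx Y$ means equality up to a factor $C(\log N)^C$. The norm $\|\cdot\|$ is the $\ell_2$ norm.

The *minimax risk* $\mathcal M(\mathcal U)$ of a class of images is the infimum of all $V$ for which some estimator satisfies $\mathbb P(\|\hat u-u\|^2>V)\le1/25$ for every $u\in\mathcal U$.

We first recall Turán's lemma.

**Lemma 1 ([17])** *There is an absolute constant $C$ such that, if $p(t)=\sum_{k=0}^\nu c_ke^{i\lambda_kt}$ with real $\lambda_k$ and $R\ge1$, then $\max_{|t|\le R}|p|\le(CR)^\nu\max_{|t|\le1}|p|$.*

With $\nu=|\operatorname{supp}a|-1$, this gives $H_{RB}\lesssim R^\nu H_B$. Suppose that $\|B\|\le R$, $\|B^{-1}\|\le Rm$ and $|\det B|\ge1/(Rs)$. Replacing the singular values $b_i$ of $B$ by $\min\{1,R^2b_i\}$ produces an $s$-admissible matrix $B'$ with $H_{B'}\le H_{R^2B}$. Hence

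$$sI(B)\lesssim R^{4\nu}\Phi(s),\qquad\text{and in particular}\qquad\Phi(Rs)\lesssim R^{4\nu+1}\Phi(s). \tag{5}$$

Note also that $\Phi(1)\asymp1$ and that $\Phi(s)/s$ is nondecreasing.

**Lemma 2** *Let $B$ be $s$-admissible with $|\det B|=1/s$. There is $w:\Omega\to[0,1]$ with at most $s$ nonzero entries and $\|w\|^2\gtrsim s$ such that, for every $\omega$, the image $w_\omega(x)=w(x)e^{i\langle\omega,x\rangle}$ satisfies*

$$\|Aw_\omega\|\lesssim\sqrt s\,H_B(\omega),\qquad\|A^*Aw_\omega\|\lesssim\sqrt s\,H_B(\omega)^2.$$

**Proof:** Let $c=1/16$. Fix a smooth $w_0:\mathbb R^2\to[0,1]$ supported in $|y|<c$ and equal to one for $|y|\le c/2$. Put $w(x)=w_0(B^T(x-x_0))$, where $x_0$ is a central pixel.

The support of $w$ lies in an ellipse with semiaxes $cp_1,cp_2$, where $1\le p_i\le m$ and $p_1p_2=s$. It is therefore contained in $\Omega$. It consists of $x_0$ alone if $cs\le1$, and otherwise of at most $4(cp_1+1)(cp_2+1)\le16cs=s$ points. By Blichfeldt's principle, an ellipse of area $V$ centered at a lattice point contains at least $V/4$ lattice points. Thus $\|w\|^2\gtrsim s$.

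By Fourier inversion, $w_\omega$ is an integral of the waves $e^{i\langle\omega+B\zeta,x\rangle}$ with weights of modulus proportional to $|\hat w_0(\zeta)|$. Convolution with $a$ multiplies such a wave by $\hat a(\omega+B\zeta)$, which is $O((1+|\zeta|)^\nu H_B(\omega))$ by Lemma 1. Since $\hat w_0$ decays rapidly, $\|Aw_\omega\|_\infty\lesssim H_B(\omega)$. Likewise $\|A^*Aw_\omega\|_\infty\lesssim H_B(\omega)^2$. Both vectors have $O(s)$ nonzero entries. □

For $E\subset\Omega$, let $A_E$ consist of the columns of $A$ indexed by $E$. Least squares with known support $E$ has mean squared error $\sigma^2\operatorname{tr}(A_E^*A_E)^{-1}$.

**Theorem 3** *(i) For $1\le s\le N$ there is $E\subset\Omega$ with $|E|\le s$ and $\operatorname{tr}(A_E^*A_E)^{-1}\gtrsim\Phi(s)$.*

*(ii) For any $E$ and $0<V\le\sigma^2\operatorname{tr}(A_E^*A_E)^{-1}$, the class of images supported in $E$ with $\|u\|^2\le24V$ has minimax risk at least $V/4$.*

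**Proof:** (i) Decreasing the singular values of $B$ cannot decrease $I(B)$. So the maximum in (3) is attained with $|\det B|=1/s$. Take $w$ from Lemma 2, and put $E=\operatorname{supp}w$ and $G=A_E^*A_E$. The Cauchy–Schwarz inequality gives

$$w_\omega^*G^{-1}w_\omega\ge\frac{\|w\|^4}{\|Aw_\omega\|^2}\gtrsim\frac{s}{H_B(\omega)^2}.$$

The average of the left side over $\omega\in\mathbb T^2$ is $\sum_xw(x)^2(G^{-1})_{xx}\le\operatorname{tr}G^{-1}$.

(ii) Again let $G=A_E^*A_E$. Draw $u$ from $N(0,t\sigma^2G^{-1})$, with $t\le1$ chosen so that $\mathbb E\|u\|^2=V$. The posterior covariance is the prior covariance divided by $1+t$, so its trace is at least $V/2$. Every centered Gaussian vector $Z$ satisfies $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$, and the Paley–Zygmund inequality yields

$$\mathbb P\big(\|Z\|^2\ge\tfrac12\mathbb E\|Z\|^2\big)\ge1/12. \tag{6}$$

By Anderson's inequality, every estimator therefore has $\|\hat u-u\|^2\ge V/4$ with probability at least $1/12$. Moreover, $\|u\|^2>24V$ has probability at most $1/24$. Hence, for some $u$ in the class, the squared error is at least $V/4$ with probability at least $1/24$. □

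## 3 Iterated Thresholding with Decreasing Thresholds

Let $\nabla$ be the forward difference gradient on $\mathbb Z^2$.

**Assumption 1** *The matrix $D\in\mathbb R^{M\times N}$ has no zero row and satisfies $D^TD=I$. With constants independent of $m$:*

*(i) each column has at most $s_0=O(\log N)$ nonzero entries;*

*(ii) for every $\varepsilon>0$ there is an integer $C_\varepsilon$ such that the rows with more than $C_\varepsilon$ nonzero entries form a matrix $D_\varepsilon$ with $\|\nabla D_\varepsilon^T\|\le\varepsilon$.*

This holds for $D=I$ and for B-spline framelets with a fixed number of levels, since $D_\varepsilon$ can be taken empty. It also holds for the full Haar basis, since an image $v$ that is constant on dyadic $t\times t$ blocks satisfies $\|\nabla v\|^2\le8\|v\|^2/t$.

Given a possibly nonlinear approximate inverse $\mathcal R$ of $A$ and a fixed $q\in[1/2,1)$, consider

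$$u^n=D^T\mathbf S_{\mu_n}\Big(D\big(u^{n-1}+\mathcal R(g-Au^{n-1})\big)\Big),\qquad\mu_n=\mu_0q^n,\quad u^0=0. \tag{7}$$

We iterate as long as $\mu_n\ge\bar\mu$ and denote the last iterate by $\hat u$. For orthogonal $D$ and $\mathcal R=A^*(AA^*+\alpha I)^{-1}$, this is (2) with a decreasing threshold. For redundant $D$, it returns to the image after each step, as in [2].

Let $\Pi_\mu$ be the projection of $\mathbb C$ onto the disk of radius $\mu$. Since $S_\mu=I-\Pi_\mu$,

$$|S_\mu(x+y)-x-S_\mu(y)|=|\Pi_\mu(y)-\Pi_\mu(x+y)|\le\min\{|x|,2\mu\}. \tag{8}$$

We write $\|v\|_{(k)}$ for the $\ell_2$ norm of the $k$ entries of $v$ that are largest in modulus.

**Lemma 4** *Let Assumption 1 hold, let $\mu_0\ge\|u\|$, and let $s$ be a positive integer. Suppose that $\mathcal R(Ah+e)=h-W(h)+z$ for all images $h$, where*

$$\|Dz\|_\infty\le\bar\mu/2,\qquad\|W(h)\|\le\|h\|,\qquad\|DW(h)\|_{(400s)}\le\tfrac1{10}\|h\|+\mathcal E. \tag{9}$$

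*Then $\|\hat u-u\|\lesssim\big(\sqrt s\,\bar\mu+\mathcal E+d_s(Du)\big)\log N$.*

**Proof:** Put $f=Du$, $h^n=u-u^n$ and $v=DW(h^{n-1})$. The argument of $\mathbf S_{\mu_n}$ in (7) is $f+Dz-v$. Thus (8) gives

$$\|h^n\|\le\big\|(|v|-\mu_n/2)_+\big\|+b_n,\qquad b_n=\big\|\min\{|f|,2\mu_n\}\big\|\le2\sqrt s\,\mu_n+d_s(f). \tag{10}$$

Let $\mu_*=\max\{\bar\mu,\mathcal E/\sqrt s,d_s(f)/\sqrt s\}$. The bound $\|h^n\|\le5\sqrt s\,\mu_n$ holds for $n=0$. Assume that it holds for $n-1$ and that $\mu_n\ge\mu_*$. Then $\|v\|\le\|h^{n-1}\|\le10\sqrt s\,\mu_n$, so at most $400s$ entries of $v$ exceed $\mu_n/2$ in modulus. By (9), the first term in (10) is at most $2\sqrt s\,\mu_n$. The second is at most $3\sqrt s\,\mu_n$, so the bound holds for $n$.

It follows that the error is at most $10\sqrt s\,\mu_*$ just before the threshold first drops below $\mu_*$. For the remaining steps, (10) gives

$$\|h^n\|\le\|h^{n-1}\|+\min\{3\sqrt s\,\mu_*,\,2\sqrt M\mu_n\}.$$

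Since $M\le s_0N$, these increments add up to $O(\sqrt s\,\mu_*\log N)$. □

Thus running past the ideal threshold $\mu_*$ costs only a logarithm. If one operator $\mathcal R$ satisfies (9) for all $s$, we need not know $s$.

## 4 A Nonstationary Method with Local Parameters

We embed images and data, with zero padding, in a periodic grid of side $\bar m=Lm$. The integer $L\ge2$ depends only on $a$ and is large enough that the blur does not wrap around. A function $\chi$ on $\mathbb T^2$ acts on this grid as a Fourier multiplier, written $v\mapsto\chi v$. Restriction to $\Omega$ is denoted by $1_\Omega$.

### 4.1 A filter bank adapted to the zeros of the symbol

By a Puiseux series we mean a convergent Laurent series in a root of $t>0$ with finitely many negative powers. On a short interval $(0,\epsilon]$, a nonzero real Puiseux series $Q$ has constant sign and satisfies

$$|Q(t)|\asymp t^r,\qquad|Q^{(j)}(t)|\le C_jt^{r-j}\quad(j\ge1) \tag{11}$$

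for some rational $r$.

Write $\omega=(\xi,\eta)$. Fix $\xi_0$ and a sign, and let $\xi=\xi_0\pm t$. The symbol is a Laurent polynomial in $e^{i\eta}$ with coefficients analytic in $t$. By the Newton–Puiseux theorem, its nonzero roots are Puiseux series. Writing them as $r_le^{i\phi_l}$, we obtain

$$|\hat a(\xi,\eta)|^2=c(t)\prod_l\Big((1-r_l(t))^2+4r_l(t)\sin^2\frac{\eta-\phi_l(t)}2\Big). \tag{12}$$

Here $c>0$, $r_l>0$ and $\phi_l$ are real Puiseux series, and each $\phi_l$ is bounded. If the product is empty, we use the single auxiliary series $\phi_1=0$.

Choose $\epsilon\le1$ so that (11) holds for each of the following series that is not identically zero: $c$, $r_l$, $1-r_l$, $\phi_l'$, $\phi_l''$, and the finitely many differences $\phi_l-\phi_k+2\pi j$ whose limit at zero is at most $4\pi$ in modulus. We also arrange that each $\phi_l$ varies by less than one, and that $|\phi_l'|\ge1$ whenever $\phi_l'$ is unbounded.

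The graphs of the $\phi_l$ then cut $(0,\epsilon]\times\mathbb T$ into finitely many gaps $\phi^-(t)<\eta<\phi^+(t)$. In a gap, put

$$\Delta=\phi^+-\phi^-,\qquad Y(t,\eta)=\log_2\frac{\eta-\phi^-(t)}{\phi^+(t)-\eta}.$$

For a power of two $T\le\epsilon/4$ and $b\in\mathbb Z$, define the *strip*

$$P=\{T/2\le t\le2T,\ |Y-b|\le1\}.$$

Let $\varphi=\phi^-$ if $b\le0$ and $\varphi=\phi^+$ otherwise. We attach to $P$ the numbers

$$\delta=2^{-|b|}\Delta(T),\quad\rho=1+|\varphi'(T)|,\quad\kappa=|\varphi''(T)|,\quad\ell=\min\{T,\sqrt{\delta/\kappa}\},\quad\lambda=\max_P|\hat a|,$$

with $\ell=T$ if $\kappa=0$. By (11) and the boundedness of $\varphi$, we have $\kappa T\lesssim\rho\lesssim1/T$. The *caps* of $P$ are the nonempty sets $\theta=P\cap\{|t/\ell-i|\le1\}$, $i\in\mathbb Z$.

On $P$ we have $|\eta-\varphi(t)|\asymp\delta$, and the vertical distance to the other side of the gap is $\asymp\Delta(T)$. The distance from $\eta$ to $\phi_l+2\pi\mathbb Z$ is the smaller of $\eta-\phi^-+Q^-$ and $\phi^+-\eta+Q^+$, where $Q^\pm\ge0$ are among the differences listed above. So each factor of (12) varies on $P$ by a bounded ratio, and

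$$|\hat a|\asymp\lambda>0\quad\text{on }P. \tag{13}$$

By compactness, there are finitely many points $\xi_0$ and smooth periodic functions $\upsilon$, supported in the corresponding intervals $|\xi-\xi_0|<\epsilon/8$, with $\sum\upsilon^2=1$. We use only the strips belonging to these points, with both signs.

Call a strip *resolved* if $T\ge1/\bar m$ and $\delta\ge\rho/\bar m$. In this case

$$\ell\ge\ell^2/T=\min\{T,\delta/(\kappa T)\}\gtrsim1/\bar m. \tag{14}$$

There are $O(\log^2N)$ resolved strips. By (14), each has $O(\sqrt{\bar mT})$ caps, which gives $O(N^{1/4}\log N)$ caps in total.

Choose smooth $\beta_0,\beta_1\ge0$ on $\mathbb T^2$ with $\beta_0^2+\beta_1^2=1$, such that $|\hat a|\ge1/4$ on $\operatorname{supp}\beta_0$ and $|\hat a|\le1/2$ on $\operatorname{supp}\beta_1$. Choose a smooth $\psi\ge0$ supported in $(-1,1)$ with $\sum_j\psi(\cdot-j)^2=1$. For each cap $\theta$ of a resolved strip, define

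$$\chi_\theta=\beta_1(\omega)\,\upsilon(\xi)\,\psi(\log_2(t/T))\,\psi(Y-b)\,\psi(t/\ell-i) \tag{15}$$

on $\theta$, and $\chi_\theta=0$ elsewhere. The identity $\beta_0^2+\sum_\theta\chi_\theta^2+\chi_\infty^2=1$ defines a remainder with $0\le\chi_\infty\le\beta_1$.

**Lemma 5** *(i) Each filter satisfies $\|\chi_\theta v\|_\infty\lesssim\|v\|_\infty$.*

*(ii) If the spectrum of $v$ lies in $\{\chi_\infty\ne0\}$, then $\|1_\Omega v\|^2\le C\|v\|^2/L$, with $C$ independent of $L$.*

**Proof:** (i) Let $t_0$ be the first coordinate of a point of $\theta$, and substitute

$$t=t_0+\ell\zeta_1,\qquad\eta=\varphi(t_0)+\varphi'(t_0)\ell\zeta_1+\delta\zeta_2.$$

For $j\ge2$, (11) gives $\ell^j|\varphi^{(j)}|\le C_j\kappa\ell^2\le C_j\delta$. Hence the cap is bounded in the variable $\zeta$. On it, the functions $t/T$, $t/\ell-i$, $X=|\eta-\varphi(t)|/\delta$ and $\Delta(t)/\Delta(T)$ have bounded $\zeta$-derivatives of each order. Moreover,

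$$Y-b=\pm\log_2\frac{X}{\Delta(t)/\Delta(T)-2^{-|b|}X},$$

where numerator and denominator are $\asymp1$.

The product of the last three factors in (15) is therefore a bump function of $\zeta$ with uniform bounds. Its Fourier coefficients are $O(|\det B|(1+|B^Tx|)^{-3})$, where $B$ is the linear part of $\zeta\mapsto\omega$. Since $\|B\|\lesssim\rho\ell+\delta\lesssim1$, comparison with the integral shows that their absolute sum over $x\in\mathbb Z^2$ is bounded. The first two factors of (15) are fixed smooth functions. Thus the kernel of $\chi_\theta$, and also its periodization, has bounded $\ell_1$ norm.

(ii) A frequency with $\chi_\infty\ne0$ lies on a line $t=0$, on one of the graphs, or in an unresolved strip, and it has $t<\epsilon/8$. So for any constant $C_1\ge2$ it belongs to one of finitely many sets of the form

$$\{t\le C_1/\bar m\}\qquad\text{or}\qquad\{C_1/\bar m<t<\epsilon/8,\ |\eta-\varphi(t)|\le C(1+|\varphi'(t)|)/\bar m\}.$$

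A set of the first kind has $O(1)$ grid frequencies on each horizontal line. If $\varphi'$ is bounded, a set of the second kind has $O(1)$ on each vertical line.

If $\varphi'$ is unbounded, then $\varphi$ is strictly monotone, $|\varphi'|\ge1$, and $|\varphi'|$ varies by a bounded ratio on $[t/2,2t]$. For large $C_1$, it follows that $t$ is within $O(1/\bar m)$ of the unique solution of $\varphi(t')=\eta$. Only boundedly many lifts of $\eta$ occur, so there are again $O(1)$ grid frequencies on each horizontal line.

Split $v$ according to these sets. If the spectrum of a part $v'$ has $O(1)$ points on each vertical line, then the Cauchy–Schwarz inequality in $\eta$ and Parseval's identity in $\xi$ give $\sum_{x_1}|v'(x_1,x_2)|^2\le C\|v'\|^2/\bar m$ for every $x_2$. Summing over the $m$ values of $x_2$ in $\Omega$ proves the bound. The other case is symmetric. □

From now on, $L$ is fixed so that $C/L\le1/900$ in Lemma 5(ii).

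### 4.2 The algorithm

Let $J$ be the number of filters $\chi_\theta$, and put $t_N^2=2\log\big(50N(M+J\bar m^2)\big)\asymp\log N$. Define

$$\bar\mu=8\sigma t_N,\qquad\tau_\theta^2=\frac{\sigma^2t_N^2}{\bar m^2}\sum_\omega\Big|\frac{\chi_\theta(\omega)}{\hat a(\omega)}\Big|^2,$$

where the sum runs over the grid frequencies and $0/0=0$. Our approximate inverse is

$$\mathcal R(r)=1_\Omega\operatorname{Re}\Big[\frac{\beta_0^2}{\hat a}\,r+\sum_\theta\chi_\theta\,\mathbf S_{\tau_\theta}\Big(\frac{\chi_\theta}{\hat a}\,r\Big)\Big]. \tag{16}$$

We call (7) with (16) the *locally regularized iterated thresholding algorithm* (LITA).

To see the relation with (2), let $v$ be one of the wave packet coefficients thresholded in (16). If $|v|>\tau$, then $S_\tau(v)=v/(1+\alpha)$ with $\alpha=\tau/(|v|-\tau)$. This is the scalar Tikhonov solution whose discrepancy equals $\tau$. The case $|v|\le\tau$ corresponds to $\alpha=\infty$. So the Tikhonov parameter is chosen by a discrepancy principle for each position, cap and iteration.

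The input of LITA consists of $\sigma$ and any bound $\mu_0\ge\|u\|$, for example $255m$ for an 8-bit image. It performs $O(\log(2+\mu_0/\sigma))$ iterations. Each uses two frame transforms and $O(N^{1/4}\log N)$ FFTs.

### 4.3 Error analysis of LITA

For a strip $P$ and $s\ge1$, define

$$p=p_P(s)=\big\lfloor\min\{T/\ell,\ s\ell\delta\}\big\rfloor,\qquad\Psi_P(s)=\frac{s\,p\,\ell\delta}{\lambda^2}. \tag{17}$$

We need two lemmas. The first limits how much a sum of small wave packets can concentrate.

**Lemma 6** *Let $P$ be resolved. Suppose that $F_i$ has spectrum in the $i$th cap of $P$, that $\|F_i\|_\infty\le\tau$, and that $\sum_i\|F_i\|^2\le U^2$. Then for every $s\ge1$,*

$$\Big\|\sum_iF_i\Big\|_4^4\lesssim p_P(s)\,\tau^2U^2+U^4/s.$$

**Proof:** Fix a grid frequency and consider its representations as a sum of two grid frequencies in $P$. Since $P$ is bounded, only $O(1)$ lifts of the sum to $\mathbb R^2$ occur. Fix one lift, and write the $t$-coordinates of the two summands as $\bar t\pm d$. Then $\bar t$ is fixed, and $\varphi(\bar t+d)+\varphi(\bar t-d)$ is determined up to $O(\delta)$.

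If $\ell<T$, then $\delta=\kappa\ell^2$. For $d>0$, the derivative of the last expression has constant sign and modulus $\asymp\kappa d$. Hence $d^2$ is confined to an interval of length $O(\ell^2)$. The same conclusion is trivial if $\ell=T$.

In particular, $|d|$ is determined up to $O(\ell)$. So each frequency lies in the spectrum of $O(1)$ products $F_iF_j$, and Parseval's identity gives

$$\Big\|\sum_iF_i\Big\|_4^4=\Big\|\sum_{i,j}F_iF_j\Big\|^2\lesssim\sum_{i,j}\|F_iF_j\|^2.$$

For a given pair $(i,j)$ we also have $|2d-(i-j)\ell|\le2\ell$. Together with the restriction on $d^2$, this confines $d$ to an interval of length $O(\ell/(1+|i-j|))$. By (14), $\ell/(1+|i-j|)\gtrsim\ell^2/T\gtrsim1/\bar m$. For each $d$ there are $O(\bar m\delta)$ choices of the $\eta$-coordinates. The number of representations is therefore $O(\bar m^2\ell\delta/(1+|i-j|))$. The Cauchy–Schwarz inequality, applied to the convolution of the two Fourier transforms, now gives

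$$\|F_iF_j\|^2\lesssim\frac{\ell\delta}{1+|i-j|}\|F_i\|^2\|F_j\|^2. \tag{18}$$

For pairs with $|i-j|<8p$ we use instead $\|F_iF_j\|^2\le\tau^2\|F_i\|^2$. They contribute $O(p\tau^2U^2)$. If $p=\lfloor T/\ell\rfloor$, there are no other pairs. Otherwise $p=\lfloor s\ell\delta\rfloor$, so the other pairs satisfy $1+|i-j|\ge s\ell\delta$. By (18), they contribute $O(U^4/s)$. □

The second lemma connects the same number $p$ with the ellipses in (3).

**Lemma 7** *If $P$ is resolved, or if $s\le m$, then $\Psi_P(s)\lesssim\Phi(s)$.*

**Proof:** We may assume that $p\ge1$. The central curve $Y=b$ of the strip is $\eta_0(t)=\varphi(t)\pm\Delta(t)/(1+2^{|b|})$. For a small constant $c$, define in the coordinates $(t,\eta)$

$$P'=\{|t-T|\le cp\ell,\ |\eta-\eta_0(t)|\le c\delta\},\qquad B=c\begin{pmatrix}\ell/p&0\\ \varphi'(T)\ell/p&\delta\end{pmatrix}.$$

Recall that $p\ell\le T$. For $|t-T|\le2cp\ell$ we have

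$$|\eta_0'(t)-\varphi'(T)|\lesssim\kappa p\ell+\delta/T\lesssim p\delta/\ell.$$

Thus moving a point of $P'$ by $B\zeta$, with $|\zeta|\le1$, changes $\eta-\eta_0(t)$ by $O(c\delta)$. For small $c$, the point stays in $P$. Hence $H_B\le\lambda$ on $P'$, and $I(B)\gtrsim p\ell\delta/\lambda^2$.

We have $\|B\|\lesssim1$ and $|\det B|\asymp\ell\delta/p\ge1/s$. If $s\le m$, these imply $\|B^{-1}\|\lesssim m$. If $P$ is resolved, then

$$\|B^{-1}\|\lesssim\rho/\delta+p/\ell\le\rho/\delta+T/\ell^2\lesssim m.$$

In both cases (5) applies with a bounded $R$. □

We can now prove the main result.

**Theorem 8** *Let $a$ be any PSF as in (1), and let Assumption 1 hold. There is an event of probability at least $1-1/(25N)$, depending only on $e$, on which the following holds. For every image $u$, every $\mu_0\ge\|u\|$ and every positive integer $s$, the output of LITA satisfies*

$$\|\hat u-u\|^2\lesssim(\log N)^2d_s(Du)^2+(\log N)^{16\nu+9}\sigma^2\Phi(s).$$

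**Proof:** Put $Z_\theta=(\chi_\theta/\hat a)e$ and $z=1_\Omega\operatorname{Re}[(\beta_0^2/\hat a)e]$. The entries of $Z_\theta$ have second moment at most $\tau_\theta^2/t_N^2$, and those of $Dz$ have variance at most $16\sigma^2$. A centered real or complex Gaussian variable with second moment at most one exceeds $t$ in modulus with probability at most $2e^{-t^2/2}$. By a union bound, with the stated probability,

$$\|Dz\|_\infty\le\bar\mu/2\qquad\text{and}\qquad\|Z_\theta\|_\infty\le\tau_\theta\quad\text{for all }\theta.$$

We verify the rest of (9) on this event. For an image $h$, let

$$y_\theta=\chi_\theta h-\mathbf S_{\tau_\theta}(\chi_\theta h+Z_\theta),\qquad F=\chi_\infty^2h+\sum_\theta\chi_\theta y_\theta.$$

Then $\mathcal R(Ah+e)=h-W(h)+z$ with $W(h)=1_\Omega\operatorname{Re}F$. By (8), $|y_\theta|\le\min\{|\chi_\theta h|,2\tau_\theta\}$ in every entry. The Cauchy–Schwarz inequality at each frequency gives

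$$\|W(h)\|^2\le\|F\|^2\le\|\chi_\infty h\|^2+\sum_\theta\|y_\theta\|^2\le\|h\|^2.$$

It remains to bound $\|DW(h)\|_{(400s)}$. We do so in three parts.

(i) The spectrum of $F$ lies in $\{|\hat a|\le1/2\}$, which has positive distance from the origin. Hence $|\langle F,v\rangle|\lesssim\|F\|\|\nabla v\|$ for every image $v$. By Assumption 1, we can fix $\varepsilon$ so that $\|D_\varepsilon W(h)\|\le\|h\|/30$. Any $400s$ of the other rows involve at most $k=400C_\varepsilon s$ pixels. Therefore

$$\|DW(h)\|_{(400s)}\le\|h\|/30+\|1_\Omega F\|_{(k)}.$$

(ii) By Lemma 5(ii), $\|1_\Omega\chi_\infty^2h\|\le\|h\|/30$.

(iii) For a resolved strip $P$, let $F_P=\sum\chi_\theta y_\theta$ and $U_P^2=\sum\|\chi_\theta h\|^2$, with both sums over its caps. Then $\sum_PU_P^2\le\|h\|^2$. By (14), a cap contains $O(\bar m^2\ell\delta)$ grid frequencies. So Lemma 5(i) and (13) give

$$\|\chi_\theta y_\theta\|_\infty^2\lesssim\tau_\theta^2\lesssim\sigma^2(\log N)\,\ell\delta/\lambda^2.$$

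Let $\Lambda=C_2\log N$ and $s'=\Lambda^4k$. Lemma 6, applied with $s'$, yields

$$\|F_P\|_{(k)}^4\le k\|F_P\|_4^4\lesssim\Lambda^{-4}\big(\sigma^2(\log N)\Psi_P(s')U_P^2+U_P^4\big).$$

Hence $\|F_P\|_{(k)}\lesssim\Lambda^{-1}\big(U_P+\sigma\sqrt{\Psi_P(s')\log N}\big)$. There are $O(\log^2N)$ resolved strips, so $\sum_PU_P\lesssim\|h\|\log N$. For a large constant $C_2$ we obtain

$$\sum_P\|F_P\|_{(k)}\le\|h\|/30+\mathcal E,\qquad\mathcal E^2\lesssim\sigma^2(\log N)^3\max_{P\text{ resolved}}\Psi_P(s').$$

Parts (i)–(iii) prove (9). Lemma 4 now gives

$$\|\hat u-u\|^2\lesssim(\log N)^2d_s(Du)^2+\sigma^2(\log N)^5\Big(s+\max_{P\text{ resolved}}\Psi_P(s')\Big), \tag{19}$$

where $s'\asymp s\log^4N$. Lemma 7 and (5) complete the proof. □

## 5 Minimax Rates for Image Deblurring

### 5.1 Sparsity and total variation

Let $\Sigma_s$ be the class of images for which $Du$ has at most $s$ nonzero entries. Let $\mathcal V_r=\{u:\|\nabla u\|_1\le r\}$.

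When no bound on $\|u\|$ is given, we take $\mu_0=\|A^\dagger g\|+10\sigma\|A^\dagger\|_F$. By Chebyshev's inequality, $\mu_0\ge\|u\|$ with probability at least $0.99$. The bound of Theorem 8 then fails with probability less than $1/25$.

**Theorem 9** *For every PSF as in (1), the following hold, and LITA attains the upper bounds without knowing $s$ or $r$.*

*(i) Under Assumption 1, for integers $s_0\le s\le N$,*

$$\mathcal M(\Sigma_s)\approx\sigma^2\Phi(s)\approx\sigma^2\max_{|E|\le s}\operatorname{tr}(A_E^*A_E)^{-1}.$$

*(ii) If $m$ is a power of two, $D$ is the Haar transform and $r\ge\sigma$, then*

$$\mathcal M(\mathcal V_r)\approx\max_{1\le s\le N}\min\{\sigma^2\Phi(s),\,r^2/s\}.$$

**Proof:** (i) Theorem 8 bounds $\mathcal M(\Sigma_s)$ from above. The class contains all images with at most $s/s_0$ nonzero pixels, so Theorem 3 and (5) give the matching lower bound. For $D=I$, Theorem 3 places the last expression between constant multiples of $\sigma^2\Phi(s)$ and $\mathcal M(\Sigma_s)$. This proves the second equivalence, which does not involve $D$.

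(ii) An image with at most $s$ nonzero pixels satisfies $\|\nabla u\|_1\le4\sqrt s\|u\|$. The lower bound therefore follows from Theorem 3 with $V=\min\{c\sigma^2\Phi(s),r^2/(384s)\}$ and a small constant $c$.

For the upper bound, telescoping along rows or columns bounds each Haar coefficient by the variation of $u$ on its square. The same argument bounds the constant coefficient by $\|\nabla u\|_1$. Thus $\|Du\|_1\lesssim r\log N$, and $d_s(Du)^2\lesssim r^2(\log N)^2/s$.

Apply Theorem 8 with the least integer $s\le N$ such that $\sigma^2\Phi(s)\ge r^2/s$. The squared error is at most $\sigma^2\Phi(s)$ up to logarithms. If $s>1$, then $\sigma^2\Phi(s)\lesssim\sigma^2\Phi(s-1)$ by (5), and the latter is one of the minima in the statement. If $s=1$, we use $\Phi(1)\asymp1$ and $r\ge\sigma$. If no such $s$ exists, we take $s=N$, for which $d_s(Du)=0$. □

The next theorem assigns a degree of ill-posedness to each blur.

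**Theorem 10** *For every PSF as in (1), there is a rational number $\gamma\ge1$ such that $\Phi(s)\approx s^\gamma$ for $1\le s\le m$. Consequently, if $m$ is a power of two and $\sigma\le r\le\sigma m$, then*

$$\mathcal M(\mathcal V_r)\approx r^{2\gamma/(\gamma+1)}\sigma^{2/(\gamma+1)}.$$

**Proof:** Let $\Psi(s)=\max\{s,\sup_P\Psi_P(s)\}$, where the supremum is over all strips. This function does not depend on $m$. Lemma 7 gives $\Psi(s)\lesssim\Phi(s)$ for $s\le m$. Theorem 3 and (19), with $D=I$, give $\Phi(s)\lesssim(\log N)^5\Psi(Cs\log^4N)$. It therefore suffices to prove that $\Psi(s)\asymp s^\gamma$.

By (17), $\Psi_P(s)=0$ if $s\ell\delta<1$, and otherwise

$$\Psi_P(s)\asymp s\min\{T\delta,\,s\ell^2\delta^2\}/\lambda^2.$$

The strips form finitely many families, one for each gap and each choice of $\varphi$. Index a family by $(x,y)=(-\log_2T,|b|)$. By (11), (12) and the argument for (13), the base two logarithms of $T,\delta,\ell,\lambda$ differ by bounded amounts from continuous, positively homogeneous, piecewise linear functions of $(x,y)\in[0,\infty)^2$ with rational coefficients. Moreover, $\ell\delta\lesssim2^{-x-y}$.

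Drop the bounded errors and rescale $(x,y)$ by $\log_2s$. The constraint $s\ell\delta\ge1$ becomes a fixed compact union of rational polygons. The quantity $\log\Psi_P(s)/\log s$ becomes a piecewise linear function with rational coefficients, equal to one at the origin. Its maximum over all families is a rational number $\gamma\ge1$.

All these functions are Lipschitz. Restoring the bounded errors, or moving a maximizer to a nearby index $(x,y)$, therefore amounts to changing $\log s$ and $\log\Psi$ by $O(1)$. Hence $\Psi(s)\asymp s^\gamma$.

The last statement follows from Theorem 9(ii), because $\sigma^2s^\gamma$ and $r^2/s$ are equal at $s=(r/\sigma)^{2/(\gamma+1)}\in[1,m]$. □

### 5.2 Examples

For $\|B\|\le1$ and $|\zeta|\le1$, the function $p(t)=\hat a(\omega+tB\zeta)$ solves a monic linear differential equation of order $\nu+1$ with bounded constant coefficients. Compactness of the set of coefficients and normalized initial data gives

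$$|p(0)|+|p'(0)|+|p''(0)|\lesssim\max_{|t|\le1}|p|\le H_B(\omega). \tag{20}$$

Below, $b_1\ge b_2$ are the singular values of $B$, and $1\le s\le N$.

**Example 5.1.** Let $\hat a$ be real, with a nonempty zero set on which its gradient and the curvature do not vanish. The five-point disk blur, with $\hat a=(1+2\cos\xi+2\cos\eta)/5$, is of this type. Indeed, the curvature of its zero set is a nonzero multiple of $(\cos\xi+\cos\eta)(1-\cos\xi\cos\eta)$.

Near the zero set we use as local coordinates the value $y=\hat a$ and the angle $\vartheta$ between the gradient and the short axis of the ellipse $\{B\zeta:|\zeta|\le1\}$. By (20),

$$H_B\gtrsim|y|+b_1|\sin\vartheta|+b_2+b_1^2, \tag{21}$$

where the last term comes from the curvature when $|\sin\vartheta|$ is small. Integration gives $I(B)\lesssim b_1^{-1}\log(2b_1/b_2)\lesssim(b_1b_2)^{-1/2}$. The matrix $B=s^{-1/2}I$ attains this order. Hence $\Phi(s)\asymp s^{3/2}$.

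**Example 5.2.** Apply the blur of Example 5.1 twice, so that $H_B$ is squared. Now (21) gives $I(B)\lesssim b_1^{-1}(b_2+b_1^2)^{-2}\lesssim(b_1b_2)^{-5/3}$. This order is attained by an ellipse with $b_1=s^{-1/3}$ along the zero curve and $b_2=s^{-2/3}$ across it. Hence $\Phi(s)\asymp s^{8/3}$ for $s\le m^{3/2}$. Disks alone would give only $s^{5/2}$.

**Example 5.3.** For uniform horizontal motion blur over at least two pixels, $\hat a=\hat a_1(\xi)$ has simple zeros. Then $H_B\asymp|\hat a_1(\xi)|+|B^Te_1|$ and $I(B)\asymp1/|B^Te_1|$. Hence $\Phi(s)\asymp s\min\{s,m\}$.

**Example 5.4.** For the square average blur, $\hat a=\hat a_1(\xi)\hat a_1(\eta)$. Each factor is comparable to its maximum on two thirds of any ellipse, so $H_B$ is comparable to the product of the two maxima. Thus $I(B)\asymp(|B^Te_1||B^Te_2|)^{-1}$. This is at most $1/|\det B|$, with equality for diagonal $B$. Hence $\Phi(s)\asymp s^2$.

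Table 1 collects these results. The choice $r=m$ corresponds to edges of unit height whose total length is comparable to the side of the image.

| Blur | $\gamma$ | $\mathcal M(\mathcal V_r)/N$ for $r=m$, $\sigma=1$ |
|---|---|---|
| Symbol without zeros | $1$ | $N^{-1/2}$ |
| Five-point disk | $3/2$ | $N^{-2/5}$ |
| Horizontal motion, square average | $2$ | $N^{-1/3}$ |
| Five-point disk applied twice | $8/3$ | $N^{-3/11}$ |

Table 1: Exponents and minimax squared error per pixel, up to logarithms.

### 5.3 Comparison with ITTA and ISTA

Let $D=I$. By [11, Theorem 4], ITTA converges to the minimizer of

$$\|Au-g\|^2_{(AA^*+\alpha I)^{-1}}+2\mu\|u\|_1.$$

Multiply the first term by $1+\alpha$, which only rescales $\mu$. The limiting case $\alpha=\infty$ is then the ISTA functional. The latter is known to be suboptimal for some ill-conditioned matrices [19]. We show that for curved zeros no value of $\alpha$ restores optimality.

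**Theorem 11** *Let the blur be as in Example 5.1, let $D=I$, let $m$ be sufficiently large and let $1\le s\le m$. Fix any $\alpha\in(0,\infty]$ and $\mu>0$, which may depend on $s$, $m$ and $\sigma$. Suppose that the minimizer $\tilde u$ satisfies $\mathbb P(\|\tilde u-u\|^2>V)\le1/25$ for all $u\in\Sigma_s$, where $V>0$. Then $V\gtrsim\sigma^2s^{5/3}$. If $\alpha=\infty$, then $V\gtrsim\sigma^2\min\{s^{11/3},N\}$.*

**Proof:** Let $G=A^*A$, $\mathcal T=(1+\alpha)(G+\alpha I)^{-1}G$ and $Z=(1+\alpha)(G+\alpha I)^{-1}A^*e$. Then $\|\mathcal T\|\lesssim1$, and the optimality condition is

$$\mathcal T(u-\tilde u)+Z\in\mu\,\partial\|\tilde u\|_1. \tag{22}$$

For a small constant $c$, put $\varrho=\min\{c,\max\{\sqrt\alpha,s^{-2/3}\}\}$. The matrix $G$ differs by a matrix of rank $O(m)$ from the periodic convolution matrix on $\Omega$ with symbol $\hat a^2$. Since the zeros are simple and $\varrho\gtrsim m^{-2/3}$, interlacing shows that $G$ has $\gtrsim N\varrho$ eigenvalues in $[\varrho^2,4\varrho^2]$. As $\alpha/(1+\alpha)\lesssim\varrho^2$, we get

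$$\sigma_Z^2:=\mathbb E\|Z\|^2/N\gtrsim\sigma^2/\varrho.$$

We distinguish two cases.

(i) Let $\mu\le\sigma_Z/2$. By (6), with positive probability both $\|Z\|\ge\sigma_Z\sqrt{N/2}$ and $\|\tilde u-u\|^2\le V$ hold. From (22), $\|\mathcal T\|\sqrt V\ge\|Z\|-\mu\sqrt N$. Hence $V\gtrsim\sigma^2N\ge\sigma^2s^2$.

(ii) Let $\mu>\sigma_Z/2$. Apply Lemma 2 at a zero $\omega$ of $\hat a$, with the ellipse of Example 5.2, so that $H_B(\omega)\lesssim s^{-2/3}$. Let $v$ be the real or imaginary part of $w_\omega$, whichever has the larger norm. Then $\|v\|_1\ge\|v\|^2\gtrsim s$ and $\|Gv\|\lesssim s^{1/2-4/3}$. We claim that

$$\|\mathcal Tv\|\lesssim s^{1/2-4/3}\varrho^{-2}.$$

If $\sqrt\alpha\ge s^{-2/3}$, this follows from $\|\mathcal Tv\|\le(1+1/\alpha)\|Gv\|$. Otherwise $\varrho\le s^{-2/3}$, and it follows from $\|\mathcal T\|\lesssim1$.

Take $u=2\sqrt V\operatorname{sgn}v\in\Sigma_s$. With positive probability, $\|\tilde u-u\|^2\le V$ and $\langle Z,v\rangle\le0$. Then $\tilde u$ has the sign of $v$ on its support, and pairing (22) with $v$ gives $\mu\|v\|_1\le\sqrt V\|\mathcal Tv\|$. Hence $V\gtrsim\sigma^2s^{11/3}\varrho^3$. Finally, $\varrho\gtrsim s^{-2/3}$ for every $\alpha$, and $\varrho=c$ for $\alpha=\infty$. □

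## 6 Conclusions

For every finitely supported two-dimensional PSF, the function $\Phi$ in (3) determines the minimax risk in model (1) under sparsity and total variation constraints, up to logarithms. Not knowing the support of a sparse image costs only logarithmic factors in the worst case. The alternation of regularized inversion and thresholding proposed in [11] reaches this accuracy once the threshold decreases and the regularization parameter is chosen locally in phase space. With a single global parameter, the limit of ITTA can lose a power of the sparsity.

These results concern rates for a fixed PSF. The constants and the powers of the logarithm depend on the PSF and may be large, and we have not tested LITA numerically. An iteration also uses more FFTs than an iteration of ITTA. Finally, Lemma 6 is specific to the plane, and we do not know whether the analogue of (3) gives the minimax risk in three dimensions.
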